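\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem*{mainresult*}{Main Result}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bbR}{\mathbb R}
\newcommand{\bbN}{\mathbb N}
\newcommand{\clU}{\mathcal U}
\newcommand{\clK}{\mathcal K}
\newcommand{\clL}{\mathcal L}
\newcommand{\clN}{\mathcal N}
\newcommand{\clP}{\mathcal P}
\newcommand{\clO}{\mathcal O}
\newcommand{\clG}{\mathcal G}
\newcommand{\fka}{\mathfrak a}
\newcommand{\fkb}{\mathfrak b}
\newcommand{\fkS}{\mathfrak S}
\newcommand{\ex}{\mathrm e}
\newcommand{\ed}{\,\mathrm d}
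\newcommand{\Id}{\mathbf 1}
\DeclareMathOperator{\linspan}{span}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diver}{div}

\begin{document}

\title[Sharp stabilization rates for obstacle problems]{Sharp worst-case stabilization rates for parabolic variational inequalities of obstacle type}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study stabilization to trajectories for parabolic obstacle problems in a bounded Lipschitz domain~$\Omega$, with bounded reaction and convection coefficients depending on space and time. The obstacle need only be measurable and lie above some function of the energy class, solutions being limits of Moreau--Yosida approximations. A feedback independent of the obstacle, with finitely many indicator actuators in an open set~$\omega$, attains every rate below the decay exponent~$\nu(\omega)$ of the linear problem in~$\Omega\setminus\omega$. If there is no convection and the reaction is time independent, $M$ actuators attain every rate below the minimum of~$\nu(\omega)$ and the $(M+1)$-th eigenvalue. Both thresholds are sharp: for one smooth time-dependent obstacle, no controls bounded by a multiple of the initial error give a larger rate uniformly in the initial time. If the convection has bounded divergence and $\omega=\Omega$, the least number of actuators for a given rate obeys Weyl's law.
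\end{abstract}

\maketitle

\section{Introduction}
Let $y$ solve the obstacle problem
\begin{subequations}\label{sys-y}
\begin{align}
&\langle \tfrac{\partial}{\partial t}y+(-\Delta+\Id)y+ay+b\cdot\nabla y-f,v-y\rangle\ge0,\quad\forall v\le\psi,\quad t>0,\\
&y\le\psi,\qquad \clG y|_{\partial\Omega}=0,\qquad y(0)=y_\circ,
\end{align}
\end{subequations}
in a bounded domain $\Omega\subset\bbR^d$. The functions $a,b,f,\psi$ depend on $(x,t)$, and $\clG$ stands for Dirichlet or Neumann boundary conditions. We wish to track $y$ from another state $w_s$, given at a time $s\ge0$, by means of a control $u$ in
\begin{subequations}\label{sys-w}
\begin{align}
&\langle \tfrac{\partial}{\partial t}w+(-\Delta+\Id)w+aw+b\cdot\nabla w-f-u,v-w\rangle\ge0,\quad\forall v\le\psi,\quad t>s,\\
&w\le\psi,\qquad \clG w|_{\partial\Omega}=0,\qquad w(s)=w_s.
\end{align}
\end{subequations}
The control takes its values in the linear span $\clU\subset L^2(\Omega)$ of finitely many actuators. For a given rate $\mu>0$ we ask for constants $C,C'$, independent of $(s,w_s)$, such that
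\begin{equation}\label{goal}
\|w(t)-y(t)\|\le C\ex^{-\mu(t-s)}\|w_s-y(s)\|\quad(t\ge s),\qquad
\|u\|_{L^2(s,\infty;L^2)}\le C'\|w_s-y(s)\|,
\end{equation}
where $\|\cdot\|$ is the norm of $L^2=L^2(\Omega)$.

Kr\"oner, Rautenberg, and Rodrigues \cite[Thm.~4.1]{KRR} obtained every rate $\mu$, with $C=1$, when $\Omega$ is rectangular and both $\psi$ and its derivatives $\partial_t\psi$, $\nabla\psi$, $\nabla^2\psi$ are square integrable on bounded time intervals. Their actuators are indicator functions of boxes on a sufficiently fine grid covering $\Omega$, and their feedback does not depend on $\psi$. They left open the cases of nonrectangular domains \cite[Rem.~3.1]{KRR} and of nonsmooth obstacles \cite[Sect.~6]{KRR}. Their theorem also does not say how many actuators are needed, or whether these can be confined to a prescribed region. This paper treats all four questions.

\subsection{Main stabilizability result}
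Put $V=H^1_0(\Omega)$ under Dirichlet conditions and $V=H^1(\Omega)$ under Neumann conditions, and define $A\colon V\to V'$ by $\langle Az,v\rangle=(z,v)_V\coloneqq(\nabla z,\nabla v)+(z,v)$. For $a_0\in L^\infty(\Omega)$, let $\alpha_1(a_0)\le\alpha_2(a_0)\le\dots$ be the eigenvalues of $A+a_0$, repeated according to multiplicity.

For an open set $\omega\subseteq\Omega$, consider the linear equation $\dot z+Az+az+b\cdot\nabla z=0$ in $\Omega\setminus\omega$, with $z=0$ in $\omega$. Let $\nu(\omega)$ be the supremum of the real numbers $\kappa$ such that, for some $C$, its solutions satisfy $\|z(t)\|\le C\ex^{-\kappa(t-s)}\|z(s)\|$ for all $t\ge s\ge0$; see~\eqref{nu}. We have $\nu(\Omega)=+\infty$. If $b=0$ and $a=a(x)$, then $\nu(\omega)$ is the first eigenvalue of $A+a$ on the functions vanishing in $\omega$.

The precise statements are Theorems~\ref{T:MY}, \ref{T:main}, and~\ref{T:opt}, and Corollary~\ref{C:Weyl}.

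\begin{mainresult*}
Let $\Omega$ be a bounded connected Lipschitz domain, let $a$ and $b$ be bounded, let $\omega\subseteq\Omega$ be open and nonempty, and let $\mu>0$.

{\rm(i)} Let $f\in L^2_{\rm loc}([0,\infty);V')$, and let $\psi$ be measurable and lie above some function of the energy class. Then the Moreau--Yosida approximations of the free system, and of the system with any bounded linear feedback, converge at every time to weak solutions.

{\rm(ii)} If $\mu<\nu(\omega)$, there are finitely many disjoint cubes in $\omega$, of arbitrarily small total volume, and a gain $\lambda>0$ such that $u=-\lambda P_\clU(w-y)$ gives \eqref{goal} for all data as in {\rm(i)}. Here $P_\clU$ is the orthogonal projection onto the span of their indicator functions. If $b=0$, $a=a(x)$, and
\begin{equation}\label{threshold}
\mu<\min\{\alpha_{M+1}(a),\nu(\omega)\},
\end{equation}
the same holds with $C=1$ and with $M$ sets, each a finite union of boxes, in place of the cubes.

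{\rm(iii)} There is one smooth time-dependent pair $(\psi,f)$, depending only on $(\Omega,\clG,a,b)$ and admitting the solution $y=0$, with the following property. Suppose that \eqref{goal} can be achieved for small $w_s$ by some controls, in feedback form or not. If they are supported in $\omega$, then $\mu\le\nu(\omega)$. If they use $M$ actuators in $L^2$, and if $b=0$ and $a=a(x)$, then $\mu\le\alpha_{M+1}(a)$.

{\rm(iv)} If $\diver b$ is bounded and $\omega=\Omega$, the least number of actuators giving the rate $\mu$ for all data as in {\rm(i)} is $(1+o(1))(2\pi)^{-d}|B_1||\Omega|\mu^{d/2}$ as $\mu\to\infty$, where $B_1$ is the unit ball of $\bbR^d$.
\end{mainresult*}

Thus, for $b=0$ and $a=a(x)$, the right-hand side of \eqref{threshold}, when positive, is exactly the supremum of the rates that $M$ actuators in $\omega$ can guarantee for all obstacles. We do not decide whether the thresholds themselves are attained. The gain $\lambda$ is obtained by compactness and is not estimated.

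\subsection{Previous literature}
For autonomous linear parabolic systems, the number of actuators needed is governed by the largest geometric multiplicity of the eigenvalues to be moved; see Badra and Takahashi~\cite{BT}. For nonautonomous equations, Phan and Rodrigues~\cite{PR} use finitely many actuators in a given subdomain. Part~(iii) shows that neither feature survives in the presence of an obstacle. To our knowledge, \cite{KRR} is the only earlier finite-dimensional stabilization theorem for \eqref{sys-y}; the necessity of many actuators is examined there by simulations.

The feedback of \cite{KRR} is built from the oblique projections of Kunisch and Rodrigues~\cite{KR}. For equations without constraints, related constructions are now available in polygonal and polyhedral domains \cite{KRW,AHR}, and in $C^{1,1}$ domains~\cite{MRS}. The feedback used here acts on local averages, as in Azouani and Titi~\cite{AT}. From \cite{KRR} we take the idea of choosing the feedback independently of the Moreau--Yosida parameter, by monotonicity. Monotone penalization for irregular obstacles is due to Mignot and Puel~\cite{MP}, so that the new point in part~(i) is only the treatment of the closed loop.

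The thinness of the uncontrolled region is a known sufficient condition for stabilization with infinite-dimensional controls; see Barbu, Lefter, and Tessitore~\cite{BLT}. Its first eigenvalue is also the threshold when the state must remain nonnegative; see Ainseba and Ani\c{t}a~\cite{AA}. The choice of the $M$ actuators in part~(ii) rests on the Birman--Schwinger principle.

The main work is in part~(iii). We show that brief contacts with a smooth obstacle, on finely distributed sets, can multiply the tracking error by an arbitrary function with values in $[0,1]$, in a weak sense. This is in the spirit of the absorption term of Cioranescu and Murat~\cite{CM}. It follows that certain signed subsolutions of the adjoint equation behave like exact adjoint solutions. The Borsuk--Ulam theorem, used as in the classical min--max theory of eigenvalues, then provides a slowly decaying subsolution orthogonal to any $M$ given actuators.

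Section~\ref{S:MY} constructs the solutions. Section~\ref{S:seq} stabilizes the approximations, and Section~\ref{S:VI} passes to the limit. Section~\ref{S:opt} proves the optimality of the rates.

\medskip
\noindent\textbf{Notation:}
We write $(\cdot,\cdot)$ for the scalar product of $L^2$, $\langle\cdot,\cdot\rangle$ for the duality between $V'$ and $V$, and $|\cdot|$ for absolute values and Lebesgue measure. The energy class is
\[
W(s,t)\coloneqq\{z\in L^2(s,t;V)\mid\dot z\in L^2(s,t;V')\}\hookrightarrow C([s,t];L^2).
\]
Its standard properties and the linear variational theory \cite{LM} are used freely. We identify $L^2(\omega)$ with the functions in $L^2$ vanishing outside $\omega$. The orthogonal projection in $L^2$ onto a closed subspace $\clU$ is $P_\clU$. The indicator function $1_\omega$ also denotes the corresponding multiplication operator. Finally, $\bbN=\{1,2,\dots\}$.

\section{Existence and approximation of the solution}\label{S:MY}

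\subsection{Assumptions on the data}

\begin{assumption}\label{A:coef}
The set $\Omega$ is bounded, open, and connected, with Lipschitz boundary. Moreover, $a\in L^\infty(\Omega\times\bbR_+)$ and $b\in L^\infty(\Omega\times\bbR_+)^d$.
\end{assumption}

This assumption is in force throughout. We put
\[
Q(t)\coloneqq a(\cdot,t)+b(\cdot,t)\cdot\nabla,\qquad L(t)\coloneqq A+Q(t),\qquad C_a\coloneqq\|a\|_{L^\infty},\qquad C_b\coloneqq\|\,|b|\,\|_{L^\infty}.
\]

\begin{assumption}\label{A:data}
We have $f\in L^2_{\rm loc}([0,\infty);V')$. The obstacle $\psi\colon\Omega\times\bbR_+\to(-\infty,+\infty]$ is measurable, and $v_*\le\psi$ almost everywhere for some $v_*$ belonging to $W(0,T)$ for all $T>0$.
\end{assumption}

\begin{remark}
In \cite{KRR} the boundary datum is $\clG h$, for a function $h$ with the same regularity as the obstacle. Subtracting $h$ from $y$, $w$, and $\psi$, and changing $f$ accordingly, makes the boundary condition homogeneous and leaves $w-y$ unchanged. Under the hypotheses of \cite{KRR}, Assumption~\ref{A:data} then holds with $v_*=\min\{\psi-h,0\}$. Under Neumann conditions it also holds for every measurable $\psi$ that is bounded below, such as the discontinuous obstacle in \cite[Sect.~6]{KRR}.
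\end{remark}

\begin{lemma}\label{L:energy}
For $T>0$ there is $C_T\ge1$, depending only on $(T,C_a,C_b)$, with the following property. Let $0<t-s\le T$, $\zeta,g_2\in L^2(s,t;L^2)$, and $g_1\in L^2(s,t;V')$, and let $z\in W(s,t)$ solve $\dot z+Lz+\zeta=g_1+g_2$.

{\rm(i)} If $(\zeta,z)\ge0$ almost everywhere in $(s,t)$, then
\[
\sup_{[s,t]}\|z\|^2+\int_s^t\bigl(\|z\|_V^2+(\zeta,z)\bigr)\le C_T^2\bigl(\|z(s)\|+\|g_1\|_{L^2(s,t;V')}+\|g_2\|_{L^1(s,t;L^2)}\bigr)^2 .
\]

{\rm(ii)} If $g_1=g_2=0$, $z(s)\le0$, and $(\zeta,z^+)\ge0$ almost everywhere in $(s,t)$, then $z\le0$.
\end{lemma}

\begin{proof}
We have $\langle Lv,v\rangle\ge\frac12\|v\|_V^2-(C_a+\frac12C_b^2)\|v\|^2$ and $\langle Lv,v^+\rangle=\langle Lv^+,v^+\rangle$ for $v\in V$. Test with $z$ for (i) and with $z^+$ for (ii), and apply Gronwall's lemma.
\end{proof}

The estimate in (i) also holds for equations posed in a closed subspace of $V$, and for their backward adjoint equations.

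\subsection{On the Moreau--Yosida approximation}
For $k\in\bbN$, $s\ge0$, and $z_\circ\in L^2$, let $\fkS_k(s,z_\circ,f)$ be the solution of
\begin{equation}\label{MY}
\dot z+Lz+k(z-\psi)^+=f,\qquad z(s)=z_\circ.
\end{equation}
The map $z\mapsto(z-\psi)^+$ is $1$-Lipschitz and vanishes at $v_*$. Hence \eqref{MY} has a unique solution, which lies in $W(s,T)$ for all $T>s$. The same is true if a bounded linear operator on $L^2$ is added to $L$.

\begin{theorem}\label{T:MY}
Let Assumptions~\ref{A:coef} and~\ref{A:data} hold, and let $T>s\ge0$.

{\rm(i)} The functions $\fkS_k(s,z_\circ,f)$ converge in $L^2$ at every $t\ge s$, and weakly in $L^2(s,T;V)$, to a function $z\eqqcolon\fkS(s,z_\circ,f)$. We have $z\le\psi$ almost everywhere and, for all $v\in W(s,T)$ with $v\le\psi$,
\begin{equation}\label{weakVI}
\int_s^T\langle\dot v+Lz-f,v-z\rangle\ge\tfrac12\|v(T)-z(T)\|^2-\tfrac12\|v(s)-z_\circ\|^2 .
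\end{equation}

{\rm(ii)} Suppose that $\tilde z\in W(s,T)$, $\tilde z(s)=z_\circ$, $\tilde z\le\psi$, and $\int_s^T\langle\dot{\tilde z}+L\tilde z-f,v-\tilde z\rangle\ge0$ for all $v\in L^2(s,T;V)$ with $v\le\psi$. Then $\tilde z=z$ on $[s,T]$.

{\rm(iii)} Let $y_\circ,w_s\in L^2$ and $\clK\in\clL(L^2)$. Put $y_k=\fkS_k(0,y_\circ,f)$ and $y=\fkS(0,y_\circ,f)$. There is a unique $w\in L^2_{\rm loc}([s,\infty);L^2)$ with $w=\fkS(s,w_s,f+\clK(w-y))$. The solutions of
\begin{equation}\label{sys-wk}
\dot w_k+Lw_k+k(w_k-\psi)^+=f+\clK(w_k-y_k),\qquad w_k(s)=w_s,
\end{equation}
converge to $w$ in $L^2$ at every $t\ge s$.
\end{theorem}

From now on, \emph{the solutions} of \eqref{sys-y} and \eqref{sys-w} are $y=\fkS(0,y_\circ,f)$ and $w=\fkS(s,w_s,f+u)$. By (ii) they are the strong solutions whenever these exist. The solutions in \cite{KRR} are limits of the same approximations.

\begin{proof}
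(i) Let $z_k=\fkS_k(s,z_\circ,f)$. Since $(z_k-\psi)^+(z_k-v_*)\ge((z_k-\psi)^+)^2$, Lemma~\ref{L:energy}(i) applied to $z_k-v_*$ bounds
\[
\sup_{[s,T]}\|z_k\|^2+\int_s^T\bigl(\|z_k\|_V^2+k\|(z_k-\psi)^+\|^2\bigr)
\]
independently of $k$. By Lemma~\ref{L:energy}(ii), $z_{k+1}(t)\le z_k(t)$ for every $t$. Hence $z_k(t)$ converges in $L^2$ to some $z(t)$. The convergence is also strong in $L^2(s,T;L^2)$ and weak in $L^2(s,T;V)$, and $z\le\psi$.

For $v\le\psi$ we have $\langle\dot z_k+Lz_k-f,v-z_k\rangle=k((z_k-\psi)^+,z_k-v)\ge0$. Adding $\langle\dot v-\dot z_k,v-z_k\rangle$ and integrating gives \eqref{weakVI} for $z_k$. We can pass to the limit, because $\int\|z_k\|_V^2$ is weakly lower semicontinuous and $\int(Qz_k,z_k)\to\int(Qz,z)$.

(ii) Let $t\in(s,T]$. Use \eqref{weakVI} on $(s,t)$ with $v=\tilde z$. In the inequality for $\tilde z$, take $v=z$ on $(s,t)$ and $v=\tilde z$ on $(t,T)$. Together these give $\frac12\|\tilde z(t)-z(t)\|^2\le-\int_s^t\langle L(\tilde z-z),\tilde z-z\rangle$, and Gronwall's lemma applies.

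(iii) By monotonicity of the penalty and Lemma~\ref{L:energy}(i),
\begin{equation}\label{Lip}
\|\fkS_k(s,w_s,f_1)(t)-\fkS_k(s,w_s,f_2)(t)\|^2\le C_T^2\int_s^t\|f_1-f_2\|_{V'}^2,\qquad s\le t\le T,
\end{equation}
and the same holds for $\fkS$. Hence an iterate of $w\mapsto\fkS(s,w_s,f+\clK(w-y))$ is a contraction of $L^2(s,T;L^2)$. This gives existence and uniqueness of $w$.

Put $\widehat w_k=\fkS_k(s,w_s,f+\clK(w-y))$. By (i), $\widehat w_k\to w$ at every time and in $L^2(s,T;L^2)$. By \eqref{Lip},
\[
\|w_k(t)-\widehat w_k(t)\|^2\le C\int_s^t\bigl(\|w_k-\widehat w_k\|^2+\|\widehat w_k-w\|^2+\|y_k-y\|^2\bigr),
\]
and Gronwall's lemma shows that $w_k-\widehat w_k\to0$ in $C([s,T];L^2)$.
\end{proof}

\section{Uniform stabilization of the approximations}\label{S:seq}
In this section $\omega\subseteq\Omega$ is open and nonempty, and $r\in(0,1)$.

\subsection{The actuators}
For $a_0\in L^\infty(\Omega)$ and a closed subspace $\clU\subseteq L^2$, put
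\[
\fka(z,v)\coloneqq(z,v)_V+(a_0z,v),\qquad
\beta(a_0;\clU)\coloneqq\inf\{\fka(z,z)\mid z\in V\cap\clU^\perp,\ \|z\|=1\},
\]
with $\inf\emptyset=+\infty$. Let $\alpha_\omega(a_0)\coloneqq\beta(a_0;L^2(\omega))$. We omit the argument $a_0$ of $\alpha_j$ and $\alpha_\omega$ when $a_0=0$. The first part of the next lemma is of a familiar kind; cf.~\cite[Lem.~3.4]{KRW}.

\begin{lemma}\label{L:beta}
{\rm(i)} If $\kappa<\beta(a_0;\clU)$, there is $\lambda>0$ such that $\fka(z,z)+\lambda\|P_\clU z\|^2\ge\kappa\|z\|^2$ for all $z\in V$.

{\rm(ii)} If $\Psi_j^n\rightharpoonup\Psi_j$ in $L^2$ for $1\le j\le M$, then
\[
\liminf_{n\to\infty}\beta(a_0;\linspan\{\Psi^n_j\}_j)\ge\beta(a_0;\linspan\{\Psi_j\}_j).
\]
\end{lemma}

\begin{proof}
If either claim fails, there are $z_n\in V$ with $\|z_n\|=1$ and $\fka(z_n,z_n)\le\kappa$, for some $\kappa<\beta(a_0;\clU)$. In case (i) they satisfy $P_\clU z_n\to0$. In case (ii), where $\clU=\linspan\{\Psi_j\}_j$, they satisfy $(z_n,\Psi_j^n)=0$ along a subsequence. A further subsequence converges weakly in $V$ and strongly in $L^2$. Its limit is a unit vector $z\in\clU^\perp$ with $\fka(z,z)\le\kappa$, which is impossible.
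\end{proof}

\begin{lemma}\label{L:slabs}
Let $\Psi_1,\dots,\Psi_M\ge0$ be measurable and vanish outside $\omega$, with $\sum_j\Psi_j\le1$. For each $n$ there are pairwise disjoint sets $E_1^n,\dots,E^n_M\subset\omega$, each a finite union of open boxes, such that $|E_j^n|\le\int_\Omega\Psi_j$ and $1_{E_j^n}\to\Psi_j$ weakly-$*$ in $L^\infty(\Omega)$.
\end{lemma}

\begin{proof}
Take the cubes $G$ of the grid of mesh $1/n$ whose closures lie in $\omega$. In each of them choose $M$ disjoint parallel slabs of volumes $\int_G\Psi_j$, and let $E_j^n$ be the union of the $j$-th slabs. The cubes exhaust $\omega$ in measure. So $\int(1_{E_j^n}-\Psi_j)v\to0$ for $v\in C(\overline\Omega)$, and by density for $v\in L^1(\Omega)$.
\end{proof}

\begin{lemma}\label{L:actuators}
Let $M\in\bbN$ and $\kappa<\min\{\alpha_{M+1}(a_0),\alpha_\omega(a_0)\}$. There are pairwise disjoint sets $\omega_1,\dots,\omega_M\subset\omega$, each a finite union of open boxes, such that $\sum_j|\omega_j|\le r|\omega|$ and $\beta(a_0;\linspan\{1_{\omega_j}\}_j)>\kappa$.
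\end{lemma}

\begin{proof}
Fix $\kappa<\kappa_1<\kappa_2<\min\{\alpha_{M+1}(a_0),\alpha_\omega(a_0)\}$. Apply Lemma~\ref{L:beta}(i) with $\kappa_2$ and $\clU=L^2(\omega)$. It gives $\lambda>0$ such that
\[
\fkb(z,v)\coloneqq\fka(z,v)-\kappa_1(z,v)+\lambda(1_\omega z,v)
\]
is an equivalent scalar product on $V$. The form $(1_\omega z,v)$ is nonnegative, compact, and of infinite rank. So the problem $\fkb(\varphi,v)=\gamma(1_\omega\varphi,v)$, for all $v\in V$, has eigenvalues $0<\gamma_1\le\gamma_2\le\dots$ with $\fkb$-orthonormal eigenfunctions $\varphi_j$. The function $\varphi_1$ maximizes $\|1_\omega z\|^2/\fkb(z,z)$ and can be taken nonnegative. By Harnack's inequality it is then positive in $\Omega$.

We have $\gamma_{M+1}>\lambda$. Otherwise $\fka(z,z)\le\kappa_1\|z\|^2$ on $\linspan\{\varphi_1,\dots,\varphi_{M+1}\}$, contrary to $\kappa_1<\alpha_{M+1}(a_0)$. Put $\clU_0=\linspan\{1_\omega\varphi_j\mid j\le M\}$. Every $z\in V\cap\clU_0^\perp$ is $\fkb$-orthogonal to $\varphi_1,\dots,\varphi_M$, so $\fkb(z,z)\ge\gamma_{M+1}\|1_\omega z\|^2\ge\lambda\|1_\omega z\|^2$. Hence $\beta(a_0;\clU_0)\ge\kappa_1>\kappa$.

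We now change the generators three times. By Lemma~\ref{L:beta}(ii), the inequality $\beta>\kappa$ can be preserved each time. First, for $j\ge2$, replace $\varphi_j$ by $\max\{\varphi_j,-n\varphi_1\}$, which tends to $\varphi_j$ in $L^2$ as $n\to\infty$. The new space is spanned by the nonnegative functions $1_\omega\varphi_1$ and $1_\omega(\varphi_j+n\varphi_1)^+$. Second, truncate these at a large height, and rescale them so that their sum is at most $r$. Third, replace them by the indicator functions given by Lemma~\ref{L:slabs}.
\end{proof}

\subsection{On the linear problem outside the control region}
Let $S(t,s)$ and $S^\lambda(t,s)$, for $\lambda>0$, be the solution operators in $L^2$ of $\dot z+Lz=0$ and of $\dot z+Lz+\lambda1_\omega z=0$. By Lemma~\ref{L:energy}(ii), $0\le S^\lambda(t,s)z_\circ\le S(t,s)z_\circ$ if $z_\circ\ge0$.

Put $V_\omega\coloneqq\{v\in V\mid v=0\text{ a.e. in }\omega\}$, and let $H_\omega$ be its closure in $L^2$. For $z_\circ\in L^2$, let $z=S_\omega(\cdot,s)z_\circ\in L^2_{\rm loc}([s,\infty);V_\omega)$ be the solution of
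\[
\tfrac{\mathrm d}{\mathrm dt}(z,v)+\langle Lz,v\rangle=0\quad\text{for all }v\in V_\omega,\qquad z(s)=P_{H_\omega}z_\circ .
\]
We define
\begin{equation}\label{nu}
\nu(\omega)\coloneqq\sup\Bigl\{\kappa\in\bbR\Bigm|\sup_{t\ge s\ge0}\ex^{\kappa(t-s)}\|S_\omega(t,s)\|_{\clL(L^2)}<\infty\Bigr\}.
\end{equation}
If $b=0$ and $a=a(x)$, the spectral theorem gives $\nu(\omega)=\alpha_\omega(a)$.

\begin{lemma}\label{L:absorb}
For every $T>0$,
\[
\lim_{\lambda\to\infty}\sup_{s\ge0}\|S^\lambda(s+T,s)-S_\omega(s+T,s)\|_{\clL(L^2)}=0.
\]
In particular, $0\le S_\omega(t,s)z_\circ\le S(t,s)z_\circ$ if $z_\circ\ge0$ and $t>s$.
\end{lemma}

\begin{proof}
Take $\lambda_n\to\infty$, $s_n\ge0$, and $\|x_n\|\le1$. For $t\in[0,T]$ put $Q_n(t)=Q(s_n+t)$, $z_n(t)=S^{\lambda_n}(s_n+t,s_n)x_n$, and $F_n=-Q_nz_n$. By Lemma~\ref{L:energy}(i), $z_n$ is bounded in $L^2(0,T;V)$, $F_n$ is bounded in $L^2(0,T;L^2)$, and $\lambda_n\int_0^T\|1_\omega z_n\|^2\le C$. Let $v_n$ solve $\dot v_n+Av_n=F_n$ in the space $V_\omega$, with $v_n(0)=P_{H_\omega}x_n$.

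Both $z_n$ and $v_n$ solve autonomous symmetric problems with right-hand side $F_n$. Testing with $z$ and with $t\dot z$ gives
\begin{equation}\label{smoothing}
\sup_{0<t\le T}t\|z(t)\|_V^2+\int_0^T\bigl(\|z\|_V^2+t\|\dot z\|^2\bigr)\ed t\le C,\qquad z\in\{z_n,v_n\},
\end{equation}
with $C$ independent of $n$. The difference $e_n=z_n-v_n$ satisfies
\[
(e_n(t),v)+\int_0^t(e_n,v)_V=0\quad\text{for all }v\in V_\omega.
\]
Any weak limit point of $(e_n)$ in $L^2(0,T;V)$ takes values in $V_\omega$ and satisfies the same identity, so it is zero. By \eqref{smoothing} and the Arzel\`a--Ascoli theorem, $e_n\to0$ in $C([\delta,T];L^2)$ for every $\delta\in(0,T)$.

Since $1_\omega e_n=1_\omega z_n$, the equation for $z_n$ gives $(z_n,e_n)_V\le(F_n-\dot z_n,e_n)$. Also $-(v_n,e_n)_V=(\dot e_n,v_n)$. Adding and integrating by parts in time,
\[
\int_\delta^T\|e_n\|_V^2\le\int_\delta^T(F_n-\dot z_n-\dot v_n,e_n)+\bigl[(e_n,v_n)\bigr]_\delta^T\longrightarrow0 .
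\]
As $\int_0^\delta\|e_n\|_V\le C\sqrt\delta$, we obtain $e_n\to0$ in $L^1(0,T;V)$.

Finally, $v_n$ solves $\dot v_n+(A+Q_n)v_n=-Q_ne_n$ in $V_\omega$, and the right-hand side tends to zero in $L^1(0,T;L^2)$. By Lemma~\ref{L:energy}(i), $v_n(T)-S_\omega(s_n+T,s_n)x_n\to0$. Together with $e_n(T)\to0$, this proves the claim.
\end{proof}

\subsection{Stabilizability result}
Let $y_k,w_k$ be as in Theorem~\ref{T:MY}(iii), with $\clK=-\lambda P_\clU$. The difference $z=w_k-y_k$ solves
\begin{equation}\label{sys-z}
\dot z+Lz+\clN_k(z)+\lambda P_\clU z=0,\qquad\clN_k(z)\coloneqq k(z+y_k-\psi)^+-k(y_k-\psi)^+ .
\end{equation}
At each point $(x,t)$, $\clN_k$ is a nondecreasing $k$-Lipschitz function of $z$, and $\clN_k(0)=0$.

\begin{theorem}\label{T:seq}
Let $\mu>0$, and suppose that one of the following conditions holds, with $M\in\bbN$:
\begin{enumerate}
\item[\rm(a)] $\mu<\nu(\omega)$;
\item[\rm(b)] $b=0$, $a=a(x)$, and $\mu<\min\{\alpha_{M+1}(a),\nu(\omega)\}$;
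\item[\rm(c)] $\mu<\Lambda-C_b\sqrt\Lambda-C_a$, where $\Lambda=\min\{\alpha_{M+1},\alpha_\omega\}$.
\end{enumerate}
Then there are pairwise disjoint open sets $\omega_1,\dots,\omega_N\subset\omega$ with $\sum_j|\omega_j|\le r|\omega|$, and constants $\lambda>0$ and $C\ge1$, all independent of $(k,f,\psi,y_\circ)$, such that for $\clU=\linspan\{1_{\omega_j}\}_j$ every solution of \eqref{sys-z} satisfies
\begin{equation}\label{decay-k}
\|z(t)\|\le C\ex^{-\mu(t-s)}\|z(s)\|,\qquad t\ge s\ge0 .
\end{equation}
In case {\rm(a)} the $\omega_j$ are congruent cubes. In cases {\rm(b)} and {\rm(c)} they are finite unions of boxes, $N=M$, and $C=1$.
\end{theorem}

\begin{proof}
\textbf{Cases (b) and (c):} Since $(\clN_k(z),z)\ge0$, it is enough to arrange that
\begin{equation}\label{dissip}
\langle L(t)v,v\rangle+\lambda\|P_\clU v\|^2\ge\mu\|v\|^2\quad\text{for all }v\in V\text{ and almost all }t .
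\end{equation}
In case (b) this follows from Lemmas~\ref{L:actuators} and~\ref{L:beta}(i), with $a_0=a$ and $\kappa=\mu$.

In case (c) choose $\kappa\in(0,\Lambda)$ with $\mu<\kappa-C_b\sqrt\kappa-C_a$. Then $\theta\coloneqq C_b/(2\sqrt\kappa)<1$. The same lemmas with $a_0=0$ give $\|v\|_V^2+\lambda\|P_\clU v\|^2\ge\kappa\|v\|^2$. By Young's inequality,
\[
\langle Lv,v\rangle\ge(1-\theta)\|v\|_V^2-(\tfrac12C_b\sqrt\kappa+C_a)\|v\|^2,
\]
and \eqref{dissip} follows.

\textbf{Case (a):} Choose $T>0$ such that $\|S_\omega(s+T,s)\|_{\clL(L^2)}\le\frac14\ex^{-\mu T}$ for all $s\ge0$. By Lemma~\ref{L:absorb} there is $\ell>0$ such that $\|S^\ell(s+T,s)\|_{\clL(L^2)}\le\frac12\ex^{-\mu T}$ for all $s\ge0$.

Take the cubes of the grid of mesh $h$ whose closures lie in $\omega$, and let the $\omega_j$ be the concentric cubes of volume $rh^d$. Put $K_h=r^{-1}P_\clU$ and $\lambda=\ell/r$. For $v_1,v_2\in C(\overline\Omega)$,
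\[
(K_hv_1,v_2)=\sum_jh^d\Bigl(\frac1{|\omega_j|}\int_{\omega_j}v_1\Bigr)\Bigl(\frac1{|\omega_j|}\int_{\omega_j}v_2\Bigr)\longrightarrow\int_\omega v_1v_2\qquad\text{as }h\to0.
\]
Since $\|K_h\|_{\clL(L^2)}\le r^{-1}$, the convergence holds uniformly for $v_1,v_2$ in compact subsets of $L^2$, in particular in the unit ball of $V$. So we can fix $h$ with
\[
C_T^2\,\ell\,\|K_h-1_\omega\|_{\clL(V,V')}\le\tfrac12\ex^{-\mu T}.
\]

Let $z$ solve \eqref{sys-z} on $[s,s+T]$, and let $\tilde z$ solve
\[
\dot{\tilde z}+L\tilde z+\clN_k(\tilde z)+\ell1_\omega\tilde z=0,\qquad\tilde z(s)=z(s).
\]
Put $Z=S^\ell(\cdot,s)|z(s)|\ge0$. Because $\clN_k(\tilde z)\tilde z\ge0$ pointwise, Lemma~\ref{L:energy}(ii) applies to both $\tilde z-Z$ and $-\tilde z-Z$. Thus $|\tilde z|\le Z$, and $\|\tilde z(s+T)\|\le\frac12\ex^{-\mu T}\|z(s)\|$.

By Lemma~\ref{L:energy}(i), both $\sup_{[s,s+T]}\|z\|$ and $\|z\|_{L^2(s,s+T;V)}$ are at most $C_T\|z(s)\|$. The difference $e=z-\tilde z$ solves
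\[
\dot e+Le+\bigl(\clN_k(z)-\clN_k(\tilde z)+\ell1_\omega e\bigr)=\ell(1_\omega-K_h)z,\qquad e(s)=0 .
\]
The same lemma and the choice of $h$ give $\|e(s+T)\|\le\frac12\ex^{-\mu T}\|z(s)\|$. Hence $\|z(s+T)\|\le\ex^{-\mu T}\|z(s)\|$ for every $s$, and \eqref{decay-k} holds with $C=C_T\ex^{\mu T}$.
\end{proof}

\section{Stabilization of the obstacle problem}\label{S:VI}

\begin{theorem}\label{T:main}
Let Assumption~\ref{A:coef} hold, let $\omega\subseteq\Omega$ be open and nonempty, and let $r\in(0,1)$. Let $\mu>0$ satisfy one of the conditions {\rm(a)}, {\rm(b)}, {\rm(c)} of Theorem~\ref{T:seq}, and take $(\clU,\lambda,C)$ from that theorem. Then, for all $(f,\psi)$ as in Assumption~\ref{A:data}, all $s\ge0$, and all $y_\circ,w_s\in L^2$, the solutions of \eqref{sys-y} and of \eqref{sys-w} with $u=-\lambda P_\clU(w-y)$ satisfy \eqref{goal}, with $C'=\lambda C(2\mu)^{-1/2}$.
\end{theorem}

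\begin{proof}
By Theorem~\ref{T:seq}, $\|w_k(t)-y_k(t)\|\le C\ex^{-\mu(t-s)}\|w_s-y_k(s)\|$ for all $k$ and $t\ge s$. By Theorem~\ref{T:MY} we may let $k\to\infty$ at each fixed time. The bound on the control follows by integrating $\|u(t)\|^2\le\lambda^2\|w(t)-y(t)\|^2$.
\end{proof}

\begin{remark}
For $\omega=\Omega$ we have $\alpha_\omega=+\infty$, so (c) holds for every $\mu$ once $M$ is large. This gives every rate with $C=1$, as in \cite[Thm.~4.1]{KRR}, now for Lipschitz domains and measurable obstacles.
\end{remark}

\section{Optimality of the rates}\label{S:opt}
The notion of stabilizability that we refute is a weak one. It is local, and the control may depend on the whole future of the obstacle.

\begin{definition}\label{D:stab}
Let $(\psi,f)$ be smooth, and let $y=0$ solve \eqref{sys-y}. A closed subspace $\clU\subseteq L^2$ \emph{stabilizes $(\psi,f)$ at the rate $\mu>0$} if there are $C,C',\sigma_*>0$ with the following property. For all $s\ge0$ and all $w_s\le\psi(\cdot,s)$ with $\|w_s\|\le\sigma_*$, some $u\in L^2(s,\infty;\clU)$ gives \eqref{goal}.
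\end{definition}

Let $\alpha_j^{\rm D}$ be the eigenvalues of $-\Delta+\Id$ in $\Omega$ under Dirichlet conditions.

\begin{theorem}\label{T:opt}
Let Assumption~\ref{A:coef} hold. There are $\psi,f\in C^\infty(\overline\Omega\times[0,\infty))$ with values in $[0,1]$, with $\psi f=0$, and with $(\psi,f)=(1,0)$ on $\partial\Omega\times[0,\infty)$, such that $y=0$ solves \eqref{sys-y} and the following holds. Let a closed subspace $\clU$ stabilize $(\psi,f)$ at the rate $\mu>0$, and let $M\ge0$ be an integer.
\begin{enumerate}
\item[\rm(i)] If $\clU\subseteq L^2(\omega)$ for an open set $\omega\subseteq\Omega$, then $\mu\le\nu(\omega)$.
\item[\rm(ii)] If $\dim\clU\le M$, $b=0$, and $a=a(x)$, then $\mu\le\alpha_{M+1}(a)$.
\item[\rm(iii)] If $\dim\clU\le M$ and $\diver b\in L^\infty(\Omega\times\bbR_+)$, then
\[
\mu\le\Bigl(\sqrt{\alpha^{\rm D}_{M+1}}+\tfrac12C_b\Bigr)^2+C_a+\|\diver b\|_{L^\infty}.
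\]
\end{enumerate}
\end{theorem}

We prove the theorem through a series of lemmas.

\subsection{On brief contacts with the obstacle}
A \emph{test pair} on $[s,t]$ is a pair $(\psi,f)$ of smooth functions with values in $[0,1]$ such that $\psi f=0$ and both $1-\psi$ and $f$ have compact support in $\Omega\times(s,t)$. A \emph{trajectory} of the pair is a function $w\in W(s,t)$, together with $u,\eta\in L^2(s,t;L^2)$, such that
\begin{equation}\label{traj}
\dot w+Lw+\eta-f=u,\qquad w\le\psi,\qquad\eta\ge0,\qquad\eta(\psi-w)=0 .
\end{equation}
We say that it has \emph{size at most $\sigma$} if $\|w(s)\|+\|u\|_{L^2(s,t;L^2)}\le\sigma$.

\begin{lemma}\label{L:traj}
Let $(\psi,f)$ be a test pair on $[s,t]$, and put $T=t-s$. If $w_s\in L^2$, $w_s\le1$, and $u\in L^2(s,t;L^2)$, then $w=\fkS(s,w_s,f+u)$ is a trajectory. Every trajectory of size at most $\sigma$ satisfies $(\eta-f)w\ge0$ pointwise and
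\begin{equation}\label{quad}
\sup_{[s,t]}\|w\|^2+\int_s^t\|w\|_V^2+\int_s^t\!\!\int_\Omega(\eta\psi+f|w|)\le C_T^2\sigma^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $w_k=\fkS_k(s,w_s,f+u)$ and $z_k=w_k+1-\psi\in W(s,t)$. Put $\eta_k=k(w_k-\psi)^+=k(z_k-1)^+$. Then
\[
\dot z_k+Az_k+\eta_k=g_k\coloneqq f+u-Qw_k+(\tfrac{\partial}{\partial t}+A)(1-\psi),
\]
and $g_k$ is bounded in $L^2(s,t;L^2)$. We test with $\eta_k\in L^2(s,t;V)$. Since $z_k(s)\le1$ and $(z_k,\eta_k)_V\ge0$, we get $\int\|\eta_k\|^2\le\int\|g_k\|^2$. Thus $w_k$ is bounded in $W(s,t)$, and a subsequence of $\eta_k$ converges weakly in $L^2(s,t;L^2)$ to some $\eta\ge0$. As $\int(\eta_k,\psi-w_k)=-k^{-1}\int\|\eta_k\|^2\to0$, the relations \eqref{traj} hold in the limit.

For any trajectory we have $w\le\psi=0$ where $f>0$. Hence $(\eta-f)w=\eta\psi+f|w|$, and \eqref{quad} follows from Lemma~\ref{L:energy}(i).
\end{proof}

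The bound \eqref{quad} is quadratic in $\sigma$, while its last integral is linear in $\eta$ and $|w|$. So, relative to a small $\sigma$, the reaction $\eta$ is negligible where $\psi=1$, and $w$ is negligible where $f=1$.

For a trajectory and a bounded measurable function $q\colon[s,t]\to L^2$, put
\[
D_{s,t}(q)\coloneqq(w(t),q(t))-(w(s),q(s))-\int_s^t(u,q).
\]
For all test pairs and all trajectories of size at most $\sigma$, \eqref{quad} gives
\begin{equation}\label{Dbound}
|D_{s,t}(q)|\le C_T\,\sigma\,\|q\|_*,\qquad\|q\|_*\coloneqq\|q(s)\|+\|q(t)\|+\|q\|_{L^2(s,t;L^2)} .
\end{equation}
A test pair \emph{realizes $q$ up to $\varepsilon$} if there is $\sigma_0>0$ such that $|D_{s,t}(q)|\le\varepsilon\sigma$ for all $\sigma\le\sigma_0$ and all trajectories of size at most $\sigma$. We call $q$ \emph{realizable} if, for every $\varepsilon>0$, some test pair realizes it up to $\varepsilon$. By \eqref{Dbound}, a limit in $\|\cdot\|_*$ of realizable functions is realizable.

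\begin{lemma}\label{L:mask}
Let $p\in L^2$, and let $m\colon\Omega\to[0,1]$ be measurable. Then the function given by $q(t)=p$ and $q(\tau)=S(t,\tau)^*(mp)$, for $s\le\tau<t$, is realizable on $[s,t]$.
\end{lemma}

\begin{proof}
\textbf{Reduction:} By Lemma~\ref{L:slabs} there are finite unions of open boxes $E^n\subset\Omega$ with $1_{E^n}p\rightharpoonup mp$ in $L^2$. The operators $S(t,\tau)$, $\tau<t$, are compact. By dominated convergence, the functions $q$ associated with $1_{E^n}$ converge in $\|\cdot\|_*$ to the given one. So we may take $m=1_E$, with $E$ open and $|\partial E|=0$. We next approximate $1_Ep$ by $p_1\in C_c^\infty(E)$, and $p-1_Ep$ by $p_2\in C_c^\infty(\Omega\setminus\overline E)$. It thus suffices to consider
\[
q(t)=p_1+p_2,\qquad q(\tau)=\bar q(\tau)\coloneqq S(t,\tau)^*p_1\quad(\tau<t),
\]
where $p_1,p_2\in C_c^\infty(\Omega)$ have disjoint supports. Here $\bar q\in W(s,t)$ solves $\dot{\bar q}=L^*\bar q$, with $\bar q(t)=p_1$.

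\textbf{The pair:} Let $0<\delta<t-s$ and $t'=t-\delta$, and let $J$ be the middle third of $(t',t)$. Choose a test pair such that $f=1$ on $\supp p_2\times J$, and such that $1-\psi$ and $f$ are supported in $(\Omega\setminus\supp p_1)\times(t',t)$. For a trajectory of size at most $\sigma$ we write
\begin{equation}\label{split}
D_{s,t}(q)=D_{s,t'}(\bar q)+\Bigl((w(t'),p_1-\bar q(t'))-\int_{t'}^t(u,\bar q)\Bigr)+(w(t)-w(t'),p_1)+(w(t),p_2).
\end{equation}
Below, $C$ may depend on $(s,t,p_1,p_2)$ and on the coefficients, but not on $\delta$, $\sigma$, or $\varepsilon$.

\textbf{The first three terms:} Given $\varepsilon>0$, choose $\tilde q\in C^1([s,t];V\cap L^\infty)$ with $\|\tilde q-\bar q\|_{W(s,t)}\le\varepsilon$. On $(s,t')$ we have $(\psi,f)=(1,0)$, so
\[
D_{s,t'}(\tilde q)=\int_s^{t'}\bigl(\langle\dot{\tilde q}-L^*\tilde q,w\rangle-(\eta,\tilde q)\bigr).
\]
By \eqref{quad}, $|D_{s,t'}(\bar q)|\le C\varepsilon\sigma+C\|\tilde q\|_{L^\infty}\sigma^2$. The second term of \eqref{split} is at most $C(\|p_1-\bar q(t')\|+\sqrt\delta)\sigma$ in absolute value. Since $(\psi,f)=(1,0)$ on $\supp p_1$,
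\[
|(w(t)-w(t'),p_1)|=\Bigl|\int_{t'}^t\langle u-Lw-\eta,p_1\rangle\Bigr|\le C\sqrt\delta\,\sigma+C\sigma^2 .
\]

\textbf{The last term:} By \eqref{quad} there is $t''\in J$ with $\int_\Omega|w(t'')||p_2|\le C\sigma^2/\delta$. For $\iota>0$ let $j(\xi)=(\xi^2+\iota^2)^{1/2}$, and test \eqref{traj} with $j'(w)|p_2|$. We have $(\eta-f)j'(w)\ge0$, $j''\ge0$, and $|j'|\le1$. Therefore
\[
\frac{\mathrm d}{\mathrm d\tau}\int_\Omega j(w)|p_2|\le C(\|u\|+\|w\|_V).
\]
Integrating over $(t'',t)$ and letting $\iota\to0$ gives $|(w(t),p_2)|\le C\sigma^2/\delta+C\sqrt\delta\,\sigma$.

Choose $\delta$ so that $\|p_1-\bar q(t')\|+\sqrt\delta\le\varepsilon$. Then choose $\sigma_0$ so that $(\|\tilde q\|_{L^\infty}+1+\delta^{-1})\sigma_0\le\varepsilon$. This gives $|D_{s,t}(q)|\le C\varepsilon\sigma$ for $\sigma\le\sigma_0$.
\end{proof}

\subsection{On subsolutions of the adjoint equation}
Two subsets $G_1,G_2$ of $\Omega$ are called \emph{separated} if there is a bounded Lipschitz function $\rho$ with $\rho\ge1$ on $G_1$ and $\rho\le-1$ on $G_2$. A \emph{dual subsolution} on $[s,t]$ is a difference $p=p_1-p_2$ of functions $p_i\in C([s,t];L^2)$ such that
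\begin{equation}\label{dualsub}
0\le p_i(\tau)\le S(\tau',\tau)^*p_i(\tau'),\qquad s\le\tau\le\tau'\le t,
\end{equation}
and such that each $p_i(\tau)$ vanishes outside $G_i$, for measurable separated sets $G_1,G_2$ independent of $\tau$. We allow $p_2=0$ and $G_2=\emptyset$.

\begin{lemma}\label{L:real}
Every dual subsolution is realizable.
\end{lemma}

\begin{proof}
We begin with two linear estimates, for $0<h\le1$. The first uses the exponential weights of Davies~\cite{Dav}. Testing $\dot z+Lz=0$ with $\ex^{2\gamma\rho}z$, $\gamma\in\bbR$, gives $\frac{\mathrm d}{\mathrm d\tau}\|\ex^{\gamma\rho}z\|^2\le C(1+\gamma^2)\|\ex^{\gamma\rho}z\|^2$. Taking $\gamma=\pm h^{-1/2}$ and passing to adjoints, we obtain
\begin{equation}\label{offdiag}
\|1_{G_i}S(\tau+h,\tau)^*1_{G_l}\|_{\clL(L^2)}\le C\ex^{-2/\sqrt h},\qquad\{i,l\}=\{1,2\}.
\end{equation}
For the second, let $v\in V$ and $z=S(\cdot,\tau)z_\circ$. Then $|(z(\tau+h)-z_\circ,v)|\le\int_\tau^{\tau+h}|\langle Lz,v\rangle|\le C\sqrt h\|z_\circ\|\|v\|_V$. So $\|S(\tau+h,\tau)^*v-v\|\le C\sqrt h\|v\|_V$. By density, $S(\tau+h,\tau)^*v\to v$ as $h\to0$, uniformly in $\tau$ and uniformly for $v$ in compact subsets of $L^2$.

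Let $n$ be large, $h=(t-s)/n$, and $t_j=s+jh$. Define
\[
q(\tau)=S(t_j,\tau)^*p(t_j)\quad\text{for }t_{j-1}\le\tau<t_j,\quad 1\le j\le n,\qquad q(t)=p(t).
\]
By the second estimate and the continuity of $p$, we have $\sup_{[s,t]}\|q-p\|\to0$ as $n\to\infty$.

For $1\le j<n$ we have $q(t_j)=g_1-g_2$, where $g_i=S(t_{j+1},t_j)^*p_i(t_{j+1})\ge p_i(t_j)$. Put $m_j=p_i(t_j)/g_i$ on $\{p_i(t_j)>0\}$, for $i=1,2$, and $m_j=0$ elsewhere. Then $0\le m_j\le1$ and
\[
|m_jq(t_j)-p(t_j)|\le1_{G_1}g_2+1_{G_2}g_1 .
\]
By \eqref{offdiag}, $\|m_jq(t_j)-p(t_j)\|\le C\ex^{-2/\sqrt h}$. With $m_n=1$ this also holds for $j=n$.

Let $q_j$ be the function of Lemma~\ref{L:mask} on $[t_{j-1},t_j]$, with final value $q(t_j)$ and multiplier $m_j$. Then $\|q-q_j\|_*\le C\ex^{-2/\sqrt h}$ on this interval. Choose a test pair on $[t_{j-1},t_j]$ realizing $q_j$ up to $n^{-2}$. These pairs join to form a test pair on $[s,t]$. By \eqref{quad}, a trajectory of size at most $\sigma$ on $[s,t]$ restricts to trajectories of size at most $(C_{t-s}+1)\sigma$ on the subintervals. Since $D_{s,t}(q)=\sum_jD_{t_{j-1},t_j}(q)$, it follows from \eqref{Dbound} that, for all sufficiently small $\sigma$,
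\[
|D_{s,t}(p)|\le C\bigl(\|p-q\|_*+n\ex^{-2/\sqrt h}+n^{-1}\bigr)\sigma,
\]
with $C$ independent of $n$. The bracket tends to zero as $n\to\infty$.
\end{proof}

We use two families of dual subsolutions. For $\kappa\in\bbR$, call $\varphi\in V$ a \emph{$\kappa$-subsolution} if $\varphi\ge0$ and, for almost all $t$,
\[
\langle L(t)v,\varphi\rangle\le\kappa(v,\varphi)\quad\text{for all }v\in V\text{ with }v\ge0 .
\]
For a nonnegative solution of $\dot z+Lz=0$ we then have $\frac{\mathrm d}{\mathrm dt}(z,\varphi)\ge-\kappa(z,\varphi)$. Hence
\begin{equation}\label{subS}
S(\tau',\tau)^*\varphi\ge\ex^{-\kappa(\tau'-\tau)}\varphi,\qquad\tau'\ge\tau .
\end{equation}
Let $\clP_\kappa$ be the set of differences $\varphi=\varphi_1-\varphi_2$, with $\|\varphi\|=1$, of two $\kappa$-subsolutions carried by separated sets. Let $\clO_\kappa$ be the family of open sets $\omega\subseteq\Omega$ with $\nu(\omega)<\kappa$. Both $\clP_\kappa$ and $\clO_\kappa$ increase with $\kappa$.

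\begin{lemma}\label{L:slow}
Let $\kappa\in\bbR$, $T>0$, and $\xi\in\clP_\kappa\cup\clO_\kappa$. For arbitrarily large $s$ there is a dual subsolution $p$ on $[s,s+T]$ with
\begin{equation}\label{slow}
\|p(s+T)\|=1,\qquad\|p(s)\|\ge\ex^{-\kappa T},
\end{equation}
and with the following property. If $\xi=\varphi\in\clP_\kappa$, then $p(\tau)=\ex^{-\kappa(s+T-\tau)}\varphi$, and $s\ge0$ is arbitrary. If $\xi=\omega\in\clO_\kappa$, then $p=0$ in $\omega$ and $\|p\|_{L^2(s,s+T;V)}\le C_T$.
\end{lemma}

\begin{proof}
The first case follows from \eqref{subS}. In the second case there are arbitrarily large $s$ with $\|S_\omega(s+T,s)\|_{\clL(L^2)}>\ex^{-\kappa T}$, since otherwise iteration would give $\nu(\omega)\ge\kappa$. Take a unit vector $v\in H_\omega$ with $\|S_\omega(s+T,s)^*v\|>\ex^{-\kappa T}$. We have $|v|\in H_\omega$, and $S_\omega(s+T,s)^*$ preserves positivity by Lemma~\ref{L:absorb}. So we may assume $v\ge0$.

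The function $p(\tau)=S_\omega(s+T,\tau)^*v$ solves the backward adjoint equation in $V_\omega$. Thus it is continuous, vanishes in $\omega$, and satisfies the energy bound. By Lemma~\ref{L:absorb}, $0\le p(\tau)=S_\omega(\tau',\tau)^*p(\tau')\le S(\tau',\tau)^*p(\tau')$, which is \eqref{dualsub}.
\end{proof}

\begin{lemma}\label{L:universal}
There is a pair $(\psi,f)$, with the properties listed in the first assertion of Theorem~\ref{T:opt}, such that the following holds for every closed subspace $\clU$ stabilizing it at a rate $\mu$, and every $\kappa\in\bbR$. If $\clP_\kappa\cap\clU^\perp\ne\emptyset$, or if $\clU\subseteq L^2(\omega)$ for some $\omega\in\clO_\kappa$, then $\mu\le\kappa$.
\end{lemma}

\begin{proof}
\textbf{Construction:} For each rational $\kappa$ fix a countable set $\clP_\kappa'\subseteq\clP_\kappa$ that is dense for the $L^2$ norm. Fix also a countable family $\clO'_\kappa\subseteq\clO_\kappa$ that is dense for the $L^1$ distance between indicator functions. Enumerate all $(\kappa,\xi,T,n)$ with $\kappa$ rational, $\xi\in\clP'_\kappa\cup\clO'_\kappa$, and $T,n\in\bbN$.

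To each of them in turn, assign an interval $[s,s+T]$ lying after all previous ones, and a function $p$ as in Lemma~\ref{L:slow}. On this interval let $(\psi,f)$ be a test pair realizing $p$ up to $1/n$, as given by Lemma~\ref{L:real}. At all other times let $(\psi,f)=(1,0)$. The resulting pair is smooth. If $v\le\psi$, then $fv\le0$. So $y=0$ is the solution issued from $y_\circ=0$, by Theorem~\ref{T:MY}(ii).

\textbf{Conclusion:} We may assume that $\kappa$ is rational. Fix $T\in\bbN$ and $\varepsilon>0$. We claim that one of the intervals $[s,s+T]$ has $1/n\le\varepsilon$ and carries a function $p$ with \eqref{slow} and
\begin{equation}\label{invisible}
\|P_\clU p\|_{L^2(s,s+T;L^2)}\le\varepsilon .
\end{equation}
Indeed, if $\varphi\in\clP_\kappa\cap\clU^\perp$ and $\xi=\varphi'\in\clP'_\kappa$, the left-hand side is at most $\sqrt T\ex^{|\kappa|T}\|\varphi'-\varphi\|$. If $\clU\subseteq L^2(\omega)$ and $\xi=\omega'\in\clO'_\kappa$, it is at most
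\[
\|1_{\omega\setminus\omega'}p\|_{L^2(s,s+T;L^2)}\le C_\Omega C_T|\omega\setminus\omega'|^{\theta},
\]
for some $C_\Omega,\theta>0$ depending only on $\Omega$, by the H\"older and Sobolev inequalities. In both cases density gives the claim.

Choose $v\in L^\infty(\Omega)$ with $\|v\|=1$ and $(v,p(s))\ge\frac12\ex^{-\kappa T}$. For small $\delta>0$ we have $w_s\coloneqq\delta v\le1=\psi(\cdot,s)$ and $\delta\le\sigma_*$. Let $u$ and $w$ be as in Definition~\ref{D:stab}. By Lemma~\ref{L:traj}, $w$ is a trajectory on $[s,s+T]$, of size at most $(1+C')\delta$. For small $\delta$, \eqref{goal}, \eqref{slow}, and \eqref{invisible} give
\[
\tfrac12\ex^{-\kappa T}\delta\le(w(s+T),p(s+T))-\int_s^{s+T}(u,p)-D_{s,s+T}(p)\le\bigl(C\ex^{-\mu T}+C'\varepsilon+(1+C')\varepsilon\bigr)\delta .
\]
Since $\varepsilon$ is arbitrary, $\ex^{(\mu-\kappa)T}\le2C$ for all $T\in\bbN$. Hence $\mu\le\kappa$.
\end{proof}

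\subsection{Subsolutions orthogonal to the actuators}
The Borsuk--Ulam theorem \cite[Thm.~2.1.1]{Mat} states that a continuous map from the $M$-dimensional sphere to $\bbR^M$ takes the same value at some pair of antipodal points. Recall the form $\fka(z,v)=(z,v)_V+(a_0z,v)$.

\begin{lemma}\label{L:BU}
Let $a_0\in L^\infty(\Omega)$, let $\kappa>\alpha_{M+1}(a_0)$, and let $F\colon L^2\to\bbR^M$ be continuous. There are nonnegative $q_1,q_2\in V$, carried by separated sets, such that $\max\{\|q_1\|,\|q_2\|\}=1$, $F(q_1)=F(q_2)$, and
\begin{equation}\label{subq}
\fka(q_i,\phi)\le\kappa(q_i,\phi)\quad\text{for all }\phi\in V\text{ with }\phi\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
Fix $\kappa'\in(\alpha_{M+1}(a_0),\kappa)$, and put $R(v)=\fka(v,v)-\kappa'\|v\|^2$. Lipschitz functions are dense in $V$. So there is an $(M+1)$-dimensional subspace of $V$, consisting of Lipschitz functions, on whose $L^2$ unit sphere $\Sigma$ we have $R<0$. The function
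\[
(\delta,v)\mapsto R((v-\delta)^+)+R((-v-\delta)^+)
\]
is continuous on $[0,1]\times\Sigma$ and equals $R(v)$ at $\delta=0$. Fix $\delta>0$ for which it is negative on all of $\Sigma$.

For $n\in\bbN$ and $v\in\Sigma$, let $\ell_n(v)$ be the first eigenvalue of $A+a_0+n(\delta-v)^+$, and let $e_n(v)$ be its positive eigenfunction with unit $L^2$ norm. The eigenvalue is simple because $\Omega$ is connected. Hence $\ell_n$ and $e_n$ depend continuously on $v$. The function $(v-\delta)^+$ vanishes where the potential $n(\delta-v)^+$ is positive. Using it as a trial function, and doing the same for $-v$, we find
\begin{equation}\label{minell}
\min\{\ell_n(v),\ell_n(-v)\}<\kappa'\quad\text{for all }v\in\Sigma .
\end{equation}

Let $\vartheta\colon\bbR\to[0,1]$ be continuous, equal to $1$ on $(-\infty,\kappa']$ and to $0$ on $[\kappa,\infty)$. Put $\Phi_n(v)=\vartheta(\ell_n(v))e_n(v)$. The function $\Phi=\Phi_n(v)$ is nonnegative, and it is zero unless $\ell_n(v)<\kappa$. So it satisfies \eqref{subq} and
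\begin{equation}\label{Phi}
\fka(\Phi,\Phi)+n\int_\Omega(\delta-v)^+\Phi^2\le\kappa\|\Phi\|^2 .
\end{equation}
By the Borsuk--Ulam theorem there is $v_n\in\Sigma$ with $F(\Phi_n(v_n))=F(\Phi_n(-v_n))$. By \eqref{minell}, the larger of the two norms $\|\Phi_n(\pm v_n)\|$ equals $1$.

Along a subsequence, $v_n\to v\in\Sigma$ uniformly on $\Omega$. By \eqref{Phi} we may also assume that $\Phi_n(v_n)\to q_1$ and $\Phi_n(-v_n)\to q_2$, weakly in $V$ and strongly in $L^2$. Dividing \eqref{Phi} by $n$ shows that $q_1=0$ on $\{v<\delta\}$ and $q_2=0$ on $\{v>-\delta\}$. Thus $\rho=v/\delta$ separates the sets carrying $q_1$ and $q_2$. The other properties pass to the limit.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:opt}]
Take the pair of Lemma~\ref{L:universal}. That lemma gives (i) directly. For (ii) and (iii), we identify $\clU$ with a subspace of $\bbR^M$.

(ii) Let $\kappa>\alpha_{M+1}(a)$, and apply Lemma~\ref{L:BU} with $a_0=a$ and $F=P_\clU$. Then $q_1$ and $q_2$ are $\kappa$-subsolutions, and $(q_1-q_2)/\|q_1-q_2\|\in\clP_\kappa\cap\clU^\perp$. By Lemma~\ref{L:universal}, $\mu\le\kappa$.

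(iii) Let $\kappa>\alpha^{\rm D}_{M+1}$ and $\gamma>1$. We apply Lemma~\ref{L:BU} in $H^1_0(\Omega)$ with $a_0=0$, whatever the boundary condition of the problem. Let $A_{\rm D}$ be the Dirichlet realization of $-\Delta+\Id$. As in \eqref{subS}, a nonnegative $q\in H^1_0(\Omega)$ with \eqref{subq} satisfies $q\le\ex^{\kappa}\ex^{-A_{\rm D}}q$. The Dirichlet heat kernel is bounded by the Gaussian one. So $\|q\|\le1$ implies $q\le B$, for a constant $B$ depending only on $(\kappa,d)$. We take $F(q)=P_\clU(\min\{|q|,B\}^\gamma)$. The lemma then gives $q_1,q_2$ with $q_1^\gamma-q_2^\gamma\in\clU^\perp\setminus\{0\}$.

Let $q\in\{q_1,q_2\}$ and $\varphi=q^\gamma\in H^1_0(\Omega)\cap L^\infty(\Omega)$. For $v\in V\cap L^\infty(\Omega)$ with $v\ge0$, and for $\iota>0$, use
\[
\phi=\gamma v\bigl((q+\iota)^{\gamma-1}-\iota^{\gamma-1}\bigr)\in H^1_0(\Omega)
\]
in \eqref{subq}. Letting $\iota\to0$, Fatou's lemma gives
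\[
(v,\varphi)_V+I\le\gamma\kappa(v,\varphi),\qquad I\coloneqq\gamma(\gamma-1)\int_{\{q>0\}}v\,q^{\gamma-2}|\nabla q|^2 .
\]
Since $v\varphi\in H^1_0(\Omega)$, integration by parts and Young's inequality give, for almost all $t$,
\[
(b\cdot\nabla v,\varphi)=-(\diver b,v\varphi)-\gamma\int_\Omega v\,q^{\gamma-1}\,b\cdot\nabla q\le I+\Bigl(\|\diver b\|_{L^\infty}+\frac{\gamma C_b^2}{4(\gamma-1)}\Bigr)(v,\varphi).
\]
By truncation of $v$, it follows that $\varphi$ is a $\kappa_\gamma$-subsolution, with
\[
\kappa_\gamma\coloneqq\gamma\kappa+\frac{\gamma C_b^2}{4(\gamma-1)}+C_a+\|\diver b\|_{L^\infty}.
\]
Thus $\clP_{\kappa_\gamma}\cap\clU^\perp\ne\emptyset$, and $\mu\le\kappa_\gamma$ by Lemma~\ref{L:universal}. The infimum over $\gamma>1$ of the first two terms of $\kappa_\gamma$ is $(\sqrt\kappa+\frac12C_b)^2$. Letting $\kappa\to\alpha^{\rm D}_{M+1}$ completes the proof.
\end{proof}

\subsection{On the number of actuators}
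Let $\mathfrak M(\mu)$ be the least dimension of a subspace $\clU\subset L^2$ for which some feedback $u=\clK(w-y)$, with $\clK\in\clL(L^2,\clU)$, gives \eqref{goal} for all data as in Theorem~\ref{T:main}.

\begin{corollary}\label{C:Weyl}
Let Assumption~\ref{A:coef} hold.

{\rm(i)} If $b=0$, $a=a(x)$, and $\mu>0$ is not an eigenvalue of $A+a$, then $\mathfrak M(\mu)=\#\{j\mid\alpha_j(a)<\mu\}$.

{\rm(ii)} If $\diver b\in L^\infty(\Omega\times\bbR_+)$, then $\displaystyle\lim_{\mu\to\infty}\mu^{-d/2}\,\mathfrak M(\mu)=(2\pi)^{-d}|B_1||\Omega|$.

\noindent In both cases the stated value, exact or asymptotic, is attained by indicator functions of disjoint sets of arbitrarily small total volume.
\end{corollary}

\begin{proof}
(i) Combine Theorem~\ref{T:main}, in case (b) with $\omega=\Omega$, and Theorem~\ref{T:opt}(ii). If $\mu<\alpha_1(a)$, then \eqref{dissip} holds without control.

(ii) By Theorem~\ref{T:main}, in case (c) with $\omega=\Omega$, and by Theorem~\ref{T:opt}(iii), there is $c>0$ such that, for large $\mu$,
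\[
\#\{j\mid\alpha_j^{\rm D}<\mu-c\sqrt\mu\}\le\mathfrak M(\mu)\le\#\{j\mid\alpha_j\le\mu+c\sqrt\mu\}.
\]
In a bounded Lipschitz domain, the number of Dirichlet or Neumann eigenvalues below $\mu$ is $(1+o(1))(2\pi)^{-d}|B_1||\Omega|\mu^{d/2}$; this is Weyl's law, see~\cite{NS}. The claim follows.
\end{proof}

\begin{remark}
The bounds (ii) and (iii) of Theorem~\ref{T:opt} also hold if \eqref{goal} is required only for $s=0$, but for all smooth data and with constants independent of $(\psi,f)$, as in~\cite{KRR}. Indeed, for $\varphi\in\clP_\kappa\cap\clU^\perp$, the interval in Lemma~\ref{L:slow} can start at $s=0$, and the last step in the proof of Lemma~\ref{L:universal} is unchanged.
\end{remark}

\begin{remark}
The grid of \cite{KRR} does not attain the constant in Corollary~\ref{C:Weyl} when $d\ge2$. Let $\Omega=(0,1)^d$, with Neumann conditions, $b=0$, and constant $a$. The grid has $n^d$ actuators, whose centers have first coordinates $(2j-1)/(2n)$. For $0<\ell<1/n$ put $\varphi(x)=(-1)^j\cos(\pi(x_1-j/n)/\ell)$ if $|x_1-j/n|<\ell/2$, $0\le j\le n$, and $\varphi(x)=0$ elsewhere. This function is odd in $x_1$ about each center, hence orthogonal to each actuator. Moreover, $\varphi/\|\varphi\|\in\clP_\kappa$ with $\kappa=\pi^2\ell^{-2}+1+a$. By Lemma~\ref{L:universal}, these actuators cannot guarantee a rate above $\pi^2n^2+1+a$, whatever the control law. So the grid needs at least $(1+o(1))\pi^{-d}\mu^{d/2}$ actuators. This exceeds $\mathfrak M(\mu)$ asymptotically by the factor $2^d/|B_1|$, which is $4/\pi$ for $d=2$ and $6/\pi$ for $d=3$.
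\end{remark}

\end{document}
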